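# Information Gain for Additive Models with Overlapping Groups via a Geometric Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regret bounds in Bayesian optimization are usually stated in terms of the maximum information gain $\gamma_T$. Rolland *et al.* (2018) gave the bound $\gamma_T=O(Dd^d(\log T)^{d+1})$ for sums of squared exponential kernels on overlapping groups, each containing at most $d$ of the $D$ variables. In this paper, we prove this bound from first principles in half a page. We write the kernel matrix as a series of rank-one matrices and bound its log-determinant by a single geometric series. No eigenvalues, discretization or truncation are involved. The resulting bound is explicit, and it includes the sharp factor $(\log\log T)^{-d}$ recently established for a single kernel. A separate lower bound determines when the linear dependence on $D$ holds uniformly over models.

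## 1 Introduction

Bayesian optimization (BO) seeks the maximum of an unknown function from noisy evaluations, typically under a Gaussian process (GP) prior. The statistical difficulty of the task is measured by the maximum information gain $\gamma_T$, which controls the regret of algorithms such as GP-UCB [1]. For the squared exponential (SE) kernel in $D$ dimensions, the classical bound $O((\log T)^{D+1})$ is exponential in $D$.

Additive models avoid this dependence. Rolland, Scarlett, Bogunovic and Cevher [2] considered sums of $M$ SE kernels, each acting on a group of at most $d$ variables, with no restriction on how the groups intersect. Their main theoretical result [2, Appendix B.3] is

$$\gamma_T=O\big(Dd^d(\log T)^{d+1}\big). \tag{1}$$

Our aim is to prove (1) as simply as possible.

### 1.1 Related Work

The derivation in [2] extends that of Kandasamy *et al.* [3] for disjoint groups. It starts from a spectral bound of Srinivas *et al.* [1], which rests on submodularity, a discretization of the domain, and a comparison of matrix and operator eigenvalues. It then uses Weyl's inequality, the eigenvalue estimates of Seeger *et al.* [4], and the tail calculation of [3].

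A shorter route is to apply a sum rule for the information gain, as in Krause and Ong [5], followed by a recent bound for a single kernel. Vakili *et al.* [6] obtained such a bound by splitting the kernel into a low-rank part and a small remainder. They assume uniformly bounded Mercer eigenfunctions, which has not been verified for the SE kernel (see [8]). Iwazaki [7] proved the rate $(\log T)^{d+1}/(\log\log T)^d$ using spherical harmonics.

The closest work to ours is that of Janz, Akhavan and Tsybakov [8], who obtained this rate for a wide class of kernels and showed that it is sharp. Together with a sum rule, theirs is the simplest complete route to (1) that we know of. They majorize the kernel by a Chebyshev expansion and truncate it. They then bound the effective dimension by a rank plus a trace, choose the truncation level, and integrate over the noise variance.

Our ingredients are classical. The Taylor features of the SE kernel appear in [9, 10], and were used in truncated form for online learning in [11]. Our determinant estimate is a form of Hadamard's inequality, and an average-case counterpart for Mercer features appears in [4]. Summing fractional powers so that a tensor product factorizes is a standard device in tractability theory [12]. We claim only the way these are combined, and not the single-kernel rate.

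### 1.2 Contributions

- We prove an explicit bound on $\gamma_T$ for arbitrary groups (Theorem 1), using only the exponential series, the rank-one determinant formula and the geometric series.
- We deduce (1) with a constant that depends only on the lengthscale and the noise level (Corollary 1). For any groups, the bound holds for all large $T$. When $M\le D$, it holds for every $T\ge16$.
- In the supplementary material, we show that the restriction to large $T$ is unavoidable when $M\gg D$. That argument is not needed for the proof of (1).

## 2 Additive GP Model

The domain is any set $\mathcal X\subseteq[0,1]^D$, finite or not. Every bounded domain takes this form after a translation and a rescaling. Observations are $y=f(x)+\epsilon$ with independent noise $\epsilon\sim\mathcal N(0,\eta^2)$, $\eta>0$. Logarithms are natural.

**Additive structure:** Let $\mathcal G^{(1)},\dots,\mathcal G^{(M)}\subseteq\{1,\dots,D\}$ be arbitrary nonempty groups of size at most $d$, and let $x^{(j)}$ be the restriction of $x$ to $\mathcal G^{(j)}$. We take $f(x)=\sum_j f^{(j)}(x^{(j)})$, where the $f^{(j)}$ are independent GPs with SE kernels. The kernel of $f$ is then

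$$\kappa(x,x')=\sum_{j=1}^M w_j\exp\Big(-\tfrac12\|z_j(x)-z_j(x')\|^2\Big),\qquad z_j(x)=\Lambda_j^{1/2}x^{(j)}.$$

The scales satisfy $0\le w_j\le1$, as is the case under the normalization $\kappa(x,x)=1$ of [2]. The matrices $\Lambda_j$ need not be diagonal. They satisfy $0\preceq\Lambda_j\preceq\ell^{-2}I$, where $\ell>0$ is the smallest lengthscale. Padding with zeros, we regard every $z_j(x)$ as a vector in $\mathbb R^d$, and we have

$$\|z_j(x)\|^2\le\rho:=d/\ell^2 .$$

**Information gain:** Given $x_1,\dots,x_T\in\mathcal X$, let $K=[\kappa(x_s,x_t)]_{s,t\le T}$. The mutual information between the function values and the observations at these points is $\frac12\log\det(I+\eta^{-2}K)$, and

$$\gamma_T=\sup_{x_1,\dots,x_T\in\mathcal X}\ \tfrac12\log\det\big(I+\eta^{-2}K\big).$$

We allow repeated points, which can only increase $\gamma_T$.

## 3 Bounding the Information Gain

### 3.1 An explicit bound

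**Theorem 1.** *For every $T\ge1$ and every $L>1$ with $e^L\ge T/\eta^2$,*

$$\gamma_T\le\frac{e^{1+\rho}}{2}\,ML\Big(1+\frac{L}{\log L}\Big)^d .$$

*Proof.* For $\alpha\in\{0,1,2,\dots\}^d$, write $|\alpha|=\sum_i\alpha_i$ and

$$\varphi_\alpha(z)=e^{-\|z\|^2/2}\prod_{i=1}^d\frac{z_i^{\alpha_i}}{\sqrt{\alpha_i!}},\qquad z\in\mathbb R^d .$$

Expanding each $e^{z_iz_i'}$ gives the absolutely convergent series $e^{-\|z-z'\|^2/2}=\sum_\alpha\varphi_\alpha(z)\varphi_\alpha(z')$. Hence, for any $x_1,\dots,x_T$,

$$\eta^{-2}K=\sum_{j,\alpha}v_{j,\alpha}v_{j,\alpha}^{\top},\qquad v_{j,\alpha}=\frac{\sqrt{w_j}}{\eta}\Big(\varphi_\alpha\big(z_j(x_t)\big)\Big)_{t\le T}. \tag{2}$$

Applying $u^k/k!\le e^u$ with $u=Lz_i^2$ in each coordinate gives $\varphi_\alpha(z)^2\le e^{L\|z\|^2}L^{-|\alpha|}$. Since $w_jT/\eta^2\le e^L$, it follows that

$$\|v_{j,\alpha}\|^2\le e^{L(1+\rho)}L^{-|\alpha|}. \tag{3}$$

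If $A\succeq I$, then adding $vv^\top$ to $A$ multiplies its determinant by

$$1+v^\top A^{-1}v\ \le\ 1+\|v\|^2\ \le\ \big(1+\|v\|^{2/L}\big)^L\ \le\ \exp\big(L\|v\|^{2/L}\big).$$

We add the terms of (2) to $I$ one at a time, and pass to the limit by continuity of the determinant. Using (3), we obtain

$$\log\det\big(I+\eta^{-2}K\big)\le L\sum_{j,\alpha}\|v_{j,\alpha}\|^{2/L}\le e^{1+\rho}ML\sum_\alpha L^{-|\alpha|/L}=e^{1+\rho}ML\Big(1+\frac1{L^{1/L}-1}\Big)^d .$$

The claim follows from $L^{1/L}-1\ge(\log L)/L$. ∎

The exponent $1/L$ is what removes the need for truncation. It reduces $T/\eta^2$ to a constant and preserves the product form of the features, so large and small terms can be treated alike. There is thus no rank to count, no tail to estimate and no cut-off to balance. The vectors in (2) need not be orthogonal, so overlaps between groups require no argument.

### 3.2 The bound of Rolland *et al.*

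**Corollary 1.** *There is a constant $C$, depending only on $\ell$ and $\eta$, such that for all $T\ge16$,*

$$\gamma_T\le C\,\frac{M}{(\log\log T)^d}\;d^d(\log T)^{d+1}. \tag{4}$$

*In particular, $\gamma_T\le CDd^d(\log T)^{d+1}$ whenever $T\ge16$ and*

$$M\le D(\log\log T)^d. \tag{5}$$

*For any groups, (5) holds for all sufficiently large $T$, which proves (1). If $M\le D$, it holds for all $T\ge16$.*

*Proof.* Let $b=1+\max\{0,\log\eta^{-2}\}$ and $L=b\log T$. Since $T\ge16$, we have $e^L\ge T/\eta^2$ and $\log L\ge\log\log T>1$. Using $1+L/\log L\le2L/\log L$ in Theorem 1 gives

$$\gamma_T\le\frac{M(c\log T)^{d+1}}{(\log\log T)^d},\qquad c=2b\,e^{1/\ell^2}.$$

Since $c^d\le e^cd!\le e^cd^d$, we may take $C=ce^c$. ∎

### 3.3 Discussion

**Number of groups:** We have $M\le D$ when the groups are disjoint. The same holds when they are the maximal cliques of a triangulated dependency graph, since each such clique consists of a vertex and its later neighbors in a perfect elimination ordering.

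In general, $M$ can be much larger than $D$, and (1) must then be read as a statement about $T\to\infty$ for a given model. The derivation in [2] also has a factor $M$ in its leading term, because its cut-off $T_*$ is about $M$ times the cut-off for one group. Appendix A shows that the version of (1) that is uniform over all $D$, $T$ and groups is false. It also shows that, for fixed $d$, condition (5) is sharp up to a constant factor.

**Lengthscale:** The factor $e^\rho$ can be traded for the $\log\log T$ gain. Taking $u=ez_i^2$ in place of $u=Lz_i^2$ replaces (3) by $\|v_{j,\alpha}\|^2\le e^{L-|\alpha|}$, where now $L=\max\{1,\log(T/\eta^2)+e\rho\}$. The same proof then gives $\gamma_T\le\frac e2ML(1+L)^d$, which is polynomial in $1/\ell$.

**Posterior standard deviations:** The other inequality in the analysis of [2, Appendix B.2] is $\sigma_t(x)\le\sum_j\sigma_t^{(j)}(x^{(j)})$, relating the posterior standard deviations of $f$ and of its components. This is the standard fact that standard deviation is subadditive. With $\mu_t$ and $\mu_t^{(j)}$ denoting the posterior means, it follows from the triangle inequality in $L^2$ of the posterior, applied to

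$$f(x)-\mu_t(x)=\sum_j\big(f^{(j)}(x^{(j)})-\mu_t^{(j)}(x^{(j)})\big).$$

## 4 Conclusion

We proved the information gain bound for additive SE models with overlapping groups by summing one geometric series, obtaining explicit constants and the sharp dependence on $M$ and $T$. The argument relies on the explicit features of the SE kernel. For kernels of finite smoothness, such as the Matérn family, we refer to the more general method of [8].

# Supplementary Material

## A Necessity of the condition on the number of groups

Nothing in this appendix is used above. Its purpose is to show that condition (5) comes from the problem itself rather than from our proof.

**Proposition 1.** *Let $\mathcal X=[0,1]^D$, $\eta=1$, $\Lambda_j=I$ and $w_j=1/M$, and let the groups be any $M$ distinct sets of size exactly $d$. If $T\ge\max\{16,M^{12}\}$ and $\log T\ge24d\log\log T$, then*

$$\gamma_T\ge\frac{M(\log T)^{d+1}}{8\,(48d\log\log T)^d}.$$

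For these models and horizons, with $d$ fixed, (1) therefore holds with a uniform constant if and only if $M=O(D(\log\log T)^d)$.

As an example, let the dependency graph be the balanced complete bipartite graph. Its maximal cliques are its edges, so $d=2$ and $M=D^2/4$. At $T=M^{12}$, the ratio $\gamma_T/(D(\log T)^3)$ tends to infinity with $D$. By continuity, this remains true if the points must be distinct and lie on a sufficiently fine finite grid.

*Proof.* Let $n=\lfloor\log T/(24d\log\log T)\rfloor\ge1$, and let $u_i=i/n$ for $0\le i\le n$.

**One variable.** Let $G=[e^{-(u_i-u_l)^2/2}]_{i,l}$. We claim that $G\succeq\lambda I$ with $\lambda=(2n)^{-5n}$. For $a\in\mathbb R^{n+1}$, put $m_k=\sum_ia_ie^{-u_i^2/2}u_i^k$, so that $a^\top Ga=\sum_{k\ge0}m_k^2/k!$. Consider the Lagrange polynomial

$$\prod_{l\ne i}\frac{u-u_l}{u_i-u_l}=\sum_{k=0}^np_{ik}u^k .$$

It satisfies $\sum_k|p_{ik}|\le(2n)^n$ and $\sum_kp_{ik}m_k=a_ie^{-u_i^2/2}$. Hence

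$$a_i^2\le e\,(2n)^{2n}\max_{k\le n}m_k^2\le e\,(2n)^{2n}\,n!\;a^\top Ga .$$

Summing over $i$ and using $e\,(n+1)!\le(2n)^{3n}$ proves the claim.

**Separating the groups.** Let $P_j$ be the grid of points whose coordinates in $\mathcal G^{(j)}$ lie in $\{u_0,\dots,u_n\}$ and whose other coordinates are zero. Let $P=\bigcup_jP_j$, and let $K_P$ be its kernel matrix. Let $V_j\subseteq\mathbb R^P$ consist of the vectors that are supported on $P_j$ and sum to zero along every line of that grid in each of its $d$ coordinate directions. This is the $d$-th tensor power of an $n$-dimensional space, so $\dim V_j=n^d$.

If $k\ne j$, some variable in $\mathcal G^{(j)}$ does not belong to $\mathcal G^{(k)}$, and $f^{(k)}$ is constant in that direction. Thus $\sum_xa_j(x)f^{(k)}(x^{(k)})=0$ for every $a_j\in V_j$. Moreover, the covariance of $f^{(j)}$ on $P_j$ is $M^{-1}G^{\otimes d}$. For $a=\sum_ja_j$ with $a_j\in V_j$, independence and the Cauchy–Schwarz inequality give

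$$a^\top K_Pa=\sum_j\operatorname{Var}\Big(\sum_xa_j(x)f^{(j)}(x^{(j)})\Big)\ge\frac{\lambda^d}{M}\sum_j\|a_j\|^2\ge\frac{\lambda^d}{M^2}\|a\|^2 .$$

The first inequality also shows that $a=0$ forces every $a_j=0$, so the sum of the $V_j$ is direct. By the min–max principle, $K_P$ has at least $Mn^d$ eigenvalues that are at least $\lambda^d/M^2$.

**Repeating the design.** Since $2n\le\log T$, we have $(2n)^{6nd}\le T^{1/4}$. We also have $M^3\le T^{1/4}$ and $|P|\le M(2n)^{nd}\le T$. Query each point of $P$ a total of $R=\lfloor T/|P|\rfloor\ge T/(2|P|)$ times. This multiplies the nonzero eigenvalues by $R$, and

$$\frac{R\lambda^d}{M^2}\ge\frac{T}{2M^3(2n)^{6nd}}\ge\frac{\sqrt T}2\ge T^{1/4}.$$

The remaining $T-R|P|$ queries cannot decrease the mutual information, so $\gamma_T\ge\frac18Mn^d\log T$. The result follows from $n\ge\log T/(48d\log\log T)$. ∎
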